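\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\cL}{\mathcal{L}_{01}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}

\title{Label Noise under Mild Overparameterization:\\ A Short Proof by Weighted Averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Label noise decides whether overfitting is benign for a Gaussian mixture whose dimension is proportional to the sample size. Wen, Teng and Zhang proved that the max-margin classifier has vanishing error on clean labels, that its error is bounded away from zero on noisy labels, and that early stopping restores a vanishing error. We derive all three statements from one inequality: every average of the signed samples with well-spread weights is close to the signal vector. The weights may depend on the data, so the inequality applies directly to an SGD iterate. This removes the surrogate trajectory, the estimates uniform in time and the norm recursion of the original proof. The argument gives explicit exponents and covers every positive value of the signal-to-noise constant.
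\end{abstract}

\section{Introduction}

A model that fits all of its training labels can still predict well, a phenomenon called benign overfitting \citep{bartlett}. In classification, the first guarantees of this kind needed a dimension $p$ much larger than the sample size $n$. \citet{wen} showed that the picture changes when $p/n$ is a constant. Interpolating clean labels remains harmless, but interpolating noisy labels does not, and stopping stochastic gradient descent (SGD) early avoids the damage.

This paper gives a simpler proof of their main theorem (Theorem~3.1 there and here). The samples, multiplied by their true labels, are $z_i=\mu+g_i$, where $\mu$ is the signal and $g_i$ is standard Gaussian noise. The textbook bound on the norm of a Gaussian matrix says that, with high probability,
\begin{equation}\label{eq:key}
\Big\|\sum_{i=1}^n a_i z_i-\mu\Big\|\le 3\sqrt p\,\|a\|
\qquad\text{for all } a\in\bR^n \text{ with } \sum_{i=1}^n a_i=1 .
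\end{equation}
For weights of size $O(1/n)$ the right side is a constant, whereas $\|\mu\|$ grows with $n$. Each statement of the theorem corresponds to one choice of weights.
\begin{itemize}
\item Equal weights on all samples show that a classifier with a large margin correlates with $\mu$.
\item Equal weights on the mislabeled samples show that no interpolator of noisy labels does.
\item The signed weights assigned by SGD show that an early iterate is a positive multiple of $\mu+O(1)$.
\end{itemize}
The main saving is in the third statement, which has the longest proof in \citet{wen}. Table~\ref{tab:comparison} compares the two arguments. The complete proofs are in Appendices~\ref{app:proofs} and~\ref{app:lemmas}.

\begin{table}[t]
\centering\small
\begin{tabular}{p{0.17\linewidth}|p{0.41\linewidth}|p{0.32\linewidth}}
\hline
& \citet{wen} & This paper\\
\hline
Noiseless, max-margin & Margin of $\mu$, then averaging; needs a large constant $c$ in [A2] & Margin of a corrected $\mu$, then \eqref{eq:key}; any $c>0$\\
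\hline
Noisy, max-margin & Mean of mislabeled samples, with two case distinctions & The same idea through \eqref{eq:key}, with no cases\\
\hline
Noisy, early stopping & Surrogate trajectory; maximum of the sample projections on $\mu$; comparison of the two trajectories along $\mu$; surrogate norm at all times; recursion for the true norm & Inequality \eqref{eq:key}, applied once to the iterate itself\\
\hline
\end{tabular}
\caption{Ingredients of the two proofs.}
\label{tab:comparison}
\end{table}

\section{Related Works}

The closest work is \citet{wen}, which contains the only earlier proof of the full theorem that we know. Three ideas below come from it: bounding the margin by its average over the sample, testing an interpolator on the mean of the mislabeled points, and observing that the logistic weights stay near $1/2$ for a small learning rate. Our changes are the direct treatment of these weights, the choice of stopping time, and a correction of $\mu$ obtained by completing a square.

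\textbf{Benign overfitting for mixtures.} \citet{chatterji}, \citet{cao} and \citet{wang} bound the error of the max-margin classifier under heavy overparameterization, and \citet{hashimoto} weaken the distributional assumptions. \citet{frei} show that, for nearly orthogonal data, this classifier is a sum of the samples with comparable weights, and they deduce generalization from that form. We look at an early SGD iterate in the same way.

\textbf{Dimension proportional to the sample size.} \citet{deng} compute the limiting error at a fixed signal strength. \citet{karhadkar} use the extreme singular values of the noise matrix when $p=\Omega(n)$, both to construct interpolators of small norm and to bound the error of interpolators from below. Our use of singular values is similar. Their noise is orthogonal to the signal, so the difficulty addressed by our correction of $\mu$ does not arise there.

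\textbf{Early stopping.} \citet{buna} obtain minimax rates for early-stopped full-batch gradient descent on Gaussian mixtures with flipped labels and decaying covariance spectra. They use calibration and localization, neither of which is needed for the isotropic model considered here.

\section{Three Classifiers under Mild Overparameterization}

\subsection{Gaussian Mixture Model}

A sample has a uniform label $y\in\{-1,1\}$ and a feature vector $x=y\mu+\epsilon\in\bR^p$, with $\epsilon$ independent of $y$. We draw $n\ge2$ independent samples.

\textbf{Noiseless regime.} The learner observes the pairs $(x_i,y_i)$.

\textbf{Noisy regime.} The learner observes $(x_i,s_iy_i)$. The signs $s_i$ are independent of each other and of the samples, and $\bP(s_i=-1)=\rho$ for a fixed $\rho\in(0,1/2)$. We write $\beta=\mathbb{E}s_i=1-2\rho$.

\begin{assumption}[\citealp{wen}]\label{assump}\
\begin{enumerate}
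\item[A1] $\epsilon\sim\cN(0,\sigma^2I)$.
\item[A2] $\|\mu\|/\sigma\ge c\sqrt{\log n}$ for a fixed $c>0$.
\item[A3] $p=rn$ for a fixed $r>1$.
\end{enumerate}
\end{assumption}

The test error of $w$ is $\cL(w)=\bP(y\,x^\top w<0)$ for a fresh sample $(x,y)$, and $\Phi$ denotes the standard normal distribution function.

\subsection{Training Procedure}

SGD on the logistic loss starts at $w(0)=0$ and visits the samples in an independent random order in each epoch. If step $t$ uses the feature vector $x$ with observed label $\tilde y$, then
\[
w(t)=w(t-1)+\frac{\eta\,\tilde y x}{1+\exp(\tilde y\,x^\top w(t-1))}.
\]
We write $w_+(t)$ for the noiseless iterates and $w_-(t)$ for the noisy ones.

Since $p>n$, the feature vectors are almost surely linearly independent, so both training sets are separable. Let $w_+(\infty)$ and $w_-(\infty)$ be the unit vectors that maximize the margin $\min_i\tilde y_ix_i^\top w$ in the two regimes. As in \citet{wen}, the notation reflects Theorem~2 of \citet{nacson}: for almost every separable dataset and a sufficiently small fixed learning rate, $w(t)/\|w(t)\|$ converges to the max-margin direction from any initialization. Our estimates use only the max-margin property.

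\subsection{Main Theorem}

\begin{theorem}[Theorem 3.1 of \citealp{wen}]\label{thm:main}
Under Assumption~\ref{assump}, let $c_1=98+4/\rho+16/\beta^3$. The following hold with probability at least $1-c_1/n$, where $\lesssim$ hides a factor depending only on the fixed constants $c,r,\rho$.
\begin{enumerate}
\item In the noiseless regime, $\cL(w_+(\infty))\lesssim n^{-c^2/4}$.
\item In the noisy regime, for every sample size,
\[
\cL(w_-(\infty))\ge\frac{\rho}{18r}\exp\Big(-\frac{18r}{\rho}\Big).
\]
\item In the noisy regime, if $0<\eta\le1/(n\max_i\|x_i\|^2)$, then the iterate at time $T=\lceil\beta n\rceil\le n$ satisfies $\cL(w_-(T))\lesssim n^{-c^2/4}$.
\end{enumerate}
\end{theorem}

This gives the original statement with $c_2=c_4=c^2/4$, $c_3=18$ and $c_5=1$. The minimum with $\Phi(-2)$ in the original lower bound is not needed, and an explicit time replaces the infimum over $t\le n$.

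\begin{remark}[Constants and conventions]
The exponents must depend on $c$, since even the Bayes error is $n^{-c^2/2+o(1)}$ when [A2] is an equality. The constant $c_1$ must depend on $\rho$, since with probability $(1-\rho)^n$ no label is flipped. Zero initialization is assumed in the appendix of \citet{wen}. The condition $\rho<1/2$ is implicit there, as $(\mu,\rho)$ and $(-\mu,1-\rho)$ produce the same observations. We need these two conditions only for the third statement.
\end{remark}

\section{Key Steps in Proving Theorem~\ref{thm:main}}\label{sec:steps}

Replacing $(x,w,\eta)$ by $(x/\sigma,\sigma w,\sigma^2\eta)$ preserves the algorithm and the condition on $\eta$, so we take $\sigma=1$. We number the samples in the order of the first epoch, which does not change their law. Put
\[
m=\|\mu\|,\qquad z_i=y_ix_i=\mu+g_i,\qquad \xi_i=\mu^\top g_i/m,\qquad \cK=\{i:s_i=-1\}.
\]
The $p\times n$ matrix $G$ with columns $g_i$ has independent $\cN(0,1)$ entries, and the $\xi_i$ are independent $\cN(0,1)$ variables. For $w\ne0$,
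\begin{equation}\label{eq:risk}
\cL(w)=\Phi(-h(w)),\qquad\text{where } h(w)=\mu^\top w/\|w\|.
\end{equation}
It therefore suffices to bound $h$. With $\kappa=(\sqrt r-1)/2$, consider the events
\begin{align*}
E_0&:\ \|G\|_{\mathrm{op}}\le3\sqrt p, &
E_1&:\ \sigma_{\min}(G)\ge\kappa\sqrt n\ \text{ and }\ \textstyle\sum_i\xi_i^4\le4n,\\
E_2&:\ |\cK|\ge\rho n/2, &
E_3&:\ \textstyle\sum_{i\le T}s_i\ge3\beta T/4,
\end{align*}
where $\sigma_{\min}$ is the $n$-th singular value. All four have high probability by Claim~\ref{claim:events}. Inequality~\eqref{eq:key} holds on $E_0$, because its left side equals $\|Ga\|$. The next three statements are deterministic.

\begin{theorem}[Statement One]\label{thm:one}
On $E_0\cap E_1$, we have $h(w_+(\infty))\ge\frac34m-4/\kappa-3\sqrt r$.
\end{theorem}

The proof needs one classifier with a large margin. \citet{wen} use $\mu$, which works for large $c$. If $m=c\sqrt{\log n}$ with $c<\sqrt2$, however, $\mu$ typically misclassifies some training points. We add to $\mu$ a bounded vector whose inner product with $g_i$ is $\xi_i^2$. This completes a square in the score $m^2+m\xi_i$, so no bound on $\max_i|\xi_i|$ is required.

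\begin{theorem}[Statement Two]\label{thm:two}
On $E_0\cap E_2$, every $w$ that interpolates the noisy labels has $h(w)\le\sqrt{18r/\rho}$.
\end{theorem}

Here the argument is that of \citet{wen}, written as an instance of \eqref{eq:key}.

\begin{theorem}[Statement Three]\label{thm:three}
Let $D=24\sqrt{r/\beta^3}$ and suppose $m>D$. On $E_0\cap E_3$, for every $0<\eta\le1/(n\max_i\|x_i\|^2)$, we have $w_-(T)\ne0$ and $h(w_-(T))\ge m-2D$.
\end{theorem}

The weights that SGD gives to the samples depend on the noise, so concentration for independent sums does not apply to the iterate. The original proof therefore passes to a surrogate with constant weights and controls the gap between two trajectories. Inequality~\eqref{eq:key} is unaffected by this dependence. We only have to check that the correct labels outweigh the flipped ones, and stopping after a fraction $\beta$ of an epoch guarantees this.

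\section{Conclusions and Discussions}

The three behaviors found by \citet{wen} have a common cause. When $p/n$ is constant, well-spread averages of the signed samples stay within a constant distance of $\mu$. An interpolator of noisy labels must put one such average on the wrong side of its boundary, while an early iterate is itself such an average, up to scale. We have treated the main theorem under its stated Gaussian assumption. The sub-Gaussian variants and the experiments of \citet{wen} are outside the scope of this paper.

\appendix

\section{Detailed Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:one}}

Let $C=2/\kappa$ and $v=G(G^\top G)^{-1}(\xi_1^2,\dots,\xi_n^2)^\top$. Then $v^\top g_i=\xi_i^2$, and on $E_1$ we have $\|v\|\le(\sum_i\xi_i^4)^{1/2}/\sigma_{\min}(G)\le C$. For every $i$,
\[
(\mu+v)^\top z_i=m^2+m\xi_i+\xi_i^2+v^\top\mu\ \ge\ \tfrac34m^2-Cm .
\]
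If the right side is positive, the maximal margin $\gamma$ satisfies
\[
\gamma\ge\frac{\frac34m^2-Cm}{m+C}\ge\tfrac34m-2C .
\]
Otherwise $\gamma\ge\frac34m-2C$ holds because $\gamma>0$. The mean $\bar z$ of the $z_i$ satisfies $\bar z^\top w_+(\infty)\ge\gamma$, and $\|\bar z-\mu\|\le3\sqrt r$ by \eqref{eq:key}. Hence $h(w_+(\infty))\ge\gamma-3\sqrt r$. \qed

\subsection{Proof of Theorem~\ref{thm:two}}

Interpolation gives $z_i^\top w<0$ for $i\in\cK$, so the mean $\bar z_\cK$ of these points has $\bar z_\cK^\top w<0$. By \eqref{eq:key} and $E_2$, we obtain $h(w)\le\|\mu-\bar z_\cK\|\le3\sqrt{p/|\cK|}\le\sqrt{18r/\rho}$. \qed

\subsection{Proof of Theorem~\ref{thm:three}}

During the first epoch,
\[
w_-(t)=\eta\sum_{i\le t}b_is_iz_i,\qquad b_i=\frac1{1+\exp(s_iz_i^\top w_-(i-1))}\in(0,1).
\]
For $i\le T$ this gives $|z_i^\top w_-(i-1)|\le\eta(T-1)\max_j\|z_j\|^2\le\beta$. The logistic function is $\frac14$-Lipschitz, so $|b_i-\frac12|\le\beta/4$. On $E_3$ it follows that
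\[
B:=\sum_{i\le T}b_is_i\ \ge\ \frac12\cdot\frac{3\beta T}4-\frac{\beta T}4=\frac{\beta T}8 .
\]
The vector $u=w_-(T)/(\eta B)$ is a combination of $z_1,\dots,z_T$ with weights $b_is_i/B$. These sum to one and have Euclidean norm at most $\sqrt T/B$. By \eqref{eq:key} and $T\ge\beta n$,
\[
\|u-\mu\|\le3\sqrt{pT}/B\le D .
\]
Thus $\|u\|\ge m-D>0$, and $h(w_-(T))=h(u)\ge\|u\|-\|u-\mu\|\ge m-2D$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

For the second statement, let $\tau=\sqrt{18r/\rho}\ge4$. We combine Theorem~\ref{thm:two} with \eqref{eq:risk} and integrate the normal density over $[\tau,\tau+1]$. For every $n$, on $E_0\cap E_2$,
\[
\cL(w_-(\infty))\ge\Phi(-\tau)\ge\frac{e^{-(\tau+1)^2/2}}{\sqrt{2\pi}}\ge\tau^{-2}e^{-\tau^2}.
\]

For the other two statements, recall that $m\ge c\sqrt{\log n}$ and note that $3/4>1/\sqrt2$. Hence there is $n_0=n_0(c,r,\rho)$ such that, for $n\ge n_0$, the lower bounds in Theorems~\ref{thm:one} and~\ref{thm:three} are at least $m/\sqrt2$, and also $e^{-\kappa^2n/2}\le1/n$. For these $n$, both errors are at most $\Phi(-m/\sqrt2)\le e^{-m^2/4}\le n^{-c^2/4}$ on $E_0\cap E_1\cap E_3$. For $n<n_0$, both are at most $1\le(n_0/n)^{c^2/4}$, and $E_1$ and $E_3$ are not needed. In either case, Claim~\ref{claim:events} shows that the events used hold together with probability at least $1-c_1/n$. \qed

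\section{Technical Lemmas}\label{app:lemmas}

Besides Chebyshev's inequality, we use one standard result \citep[Theorem~II.13]{ds}. If $G$ is a $p\times n$ matrix with independent $\cN(0,1)$ entries, $p\ge n$ and $t>0$, then
\begin{equation}\label{eq:ds}
\bP\big(\|G\|_{\mathrm{op}}>\sqrt p+\sqrt n+t\big)\le e^{-t^2/2},\qquad
\bP\big(\sigma_{\min}(G)<\sqrt p-\sqrt n-t\big)\le e^{-t^2/2}.
\end{equation}

\begin{claim}\label{claim:events}
The events of Section~\ref{sec:steps} satisfy
\[
\bP(E_0^c)\le\frac1n,\qquad
\bP(E_1^c)\le e^{-\kappa^2n/2}+\frac{96}n,\qquad
\bP(E_2^c)\le\frac4{\rho n},\qquad
\bP(E_3^c)\le\frac{16}{\beta^3n}.
\]
\end{claim}

\begin{proof}
Take $t=\sqrt p$ in the first bound of \eqref{eq:ds}, noting that $e^{-p/2}\le1/n$, and take $t=\kappa\sqrt n$ in the second. The variables $\sum_i\xi_i^4$, $|\cK|$ and $\sum_{i\le T}s_i$ have means $3n$, $\rho n$ and $\beta T$, and variances at most $96n$, $\rho n$ and $T$. Apply Chebyshev's inequality with deviations $n$, $\rho n/2$ and $\beta T/4$ respectively, and use $T\ge\beta n$.
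\end{proof}

\end{document}
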